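# The Capacity of Gaussian Radial Basis Function Networks on Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Vapnik-Chervonenkis dimension of Gaussian radial basis function networks having $n$ binary inputs and $p$ variable centers. When $p$ grows faster than every power of $n$, it is asymptotic to the smaller of $2^n$ and $\frac12 np\log_2(n\log_2 p)$. When $p$ is at least a fixed positive power of $n$, we find it up to a constant factor. We also show that $(1+o(1))2^n/(n\log_2 n)$ centers are necessary and sufficient to compute every Boolean function. The same formula gives the worst-case size of a nearest neighbor representation and the largest sign rank of a $2\times\cdots\times2$ tensor.

## 1. Gaussian networks with variable centers

A Gaussian radial basis function network with $p$ centers computes

$$f(x)=\rho\left(\sum_{i=1}^p\lambda_i\exp\left(-\|x-y_i\|^2/c^2\right)\right),\tag{1}$$

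where $\rho(a)$ is 1 for $a\ge0$ and 0 otherwise. Both the weights $\lambda_i\in\mathbf R$ and the centers $y_i\in\mathbf R^n$ are adjustable, so there are $W=(n+1)p$ parameters. We take the inputs from $\{0,1\}^n$.

Since $x_j^2=x_j$ on these inputs, the functions (1) are exactly those of the form

$$f(x)=\rho\left(\sum_{i=1}^p\pm\exp\ell_i(x)\right),\qquad \ell_i\text{ affine}.\tag{2}$$

In particular, the class is unchanged if each center has its own adjustable width.

Anthony and Holden [1] showed that with fixed centers the Vapnik-Chervonenkis (VC) dimension of (1) on real inputs is $p$. For polynomial discriminant functions they found the dimension on both real and binary inputs. For variable centers they asked for upper bounds, and whether there is a lower bound of order $W\log W$. We answer both questions for Gaussian networks on binary inputs whenever $p$ is at least a fixed power of $n$.

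Throughout, $\log$ has base 2, $[n]=\{1,\ldots,n\}$, $e_i$ is a coordinate vector, and $\mathbf 1_I=\sum_{i\in I}e_i$.

## 2. The VC dimension: earlier bounds and new results

**Definition 1.** *A set $X\subseteq\{0,1\}^n$ is* shattered *if every function $X\to\{0,1\}$ is the restriction of a function (1). The VC dimension $\mathcal V(n,p)$ is the largest size of a shattered set.*

### 2.1 Earlier bounds

On real inputs, Lee, Bartlett and Williamson [14] proved a lower bound linear in $W$, and Schmitt [18] proved one of order $W\log p$. The method of Karpinski and Macintyre [12] gives the upper bound $O(W^2p^2)$. The lower bounds use real coordinates and do not transfer to the cube.

On binary inputs, Bartlett and Williamson [3] proved the upper bound $O(W\log W)$. The sum in (2) is a polynomial of degree $n+1$ in suitable parameters, so the theorem of Goldberg and Jerrum [9] gives $O(W\log n)$.

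Hansen and Podolskii [11] studied sums of the form (2), and their max-plus limits, as models of Boolean computation. Hajnal, Liu and Turán [10] showed that every Boolean function has a nearest neighbor representation with $(1+o(1))2^{n+2}/n$ prototypes, and that almost all need more than $2^{n/2}/n$. Their construction gives a Gaussian network that stores a bounded number of bits per parameter.

### 2.2 Results

**Theorem 2.** *Let $n\to\infty$ and $p=p(n)$.*

*(a) If $\log p/\log n\to\infty$, then*

$$\mathcal V(n,p)=(1+o(1))\min\left\{2^n,\ \tfrac12\,np\log(n\log p)\right\}.$$

*(b) If $p\ge n^\delta$ for a fixed $\delta>0$, then $\mathcal V(n,p)=\Theta(\min\{2^n,np\log n\})$.*

**Theorem 3.** *The least $p$ for which the networks (1) compute all Boolean functions of $n$ variables is*

$$\left(1+O\left(\frac{\log\log n}{\log n}\right)\right)\frac{2^n}{n\log n}.\tag{3}$$

*For almost every Boolean function, the number of centers required is also given by (3).*

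Section 3 contains the counting argument for both theorems. The constructions are in sections 4 and 5.

### 2.3 Comparing two maxima

In all our constructions the largest term of (2) decides the sign.

**Definition 4.** *A finite set $X\subseteq\mathbf R^n$ has* type $(P,P')$ *if for every $A\subseteq X$ there are $P$ "positive" affine functions $\ell_i$ and $P'$ "negative" affine functions $\ell'_j$ such that $\max_i\ell_i-\max_j\ell'_j$ is positive on $A$ and negative on $X\setminus A$.*

**Lemma 5.** *A subset of $\{0,1\}^n$ of type $(P,P')$ is shattered with $P+P'$ centers.*

**Proof.** Use $\sum_i\exp(C\ell_i)-\sum_j\exp(C\ell'_j)$ with $C$ large. ∎

## 3. Upper bounds

We use two known results.

**Theorem 6 (Kushnirenko [13]).** *A system of $d$ Laurent polynomial equations in $d$ variables, whose exponent vectors lie in a lattice polytope $\Pi$, has at most $d!\operatorname{vol}\Pi$ isolated solutions in $(\mathbf C\setminus\{0\})^d$.*

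**Theorem 7 (Bárány and Füredi [2], Carl and Pajor [5]).** *The convex hull of $N\ge2$ points in the unit ball of $\mathbf R^d$ has volume at most $(C\sqrt{\log N}/d)^d$, where $C$ is absolute.*

The next proof counts regions by critical points of a logarithmic function, as in [6].

**Proposition 8.** *Let $X\subseteq\{0,1\}^n$ have $N$ points. The sums $f_x=\sum_{i=1}^p z_{i0}\prod_jz_{ij}^{x_j}$, with nonzero real $z_{ij}$, have at most*

$$2^W\binom{W+N}{W}\bigl(Cn\log(N+n)\bigr)^{W/2}\tag{4}$$

*sign patterns without zeros on $X$, where $C$ is absolute.*

**Proof.** Fix the signs of the $z_{ij}$, in one of $2^W$ ways, and put $|z_{ij}|=\exp w_{ij}$. Write $\hat x=(1,x)$ and $X^+=X\cup\{0,e_1,\ldots,e_n\}$. On the set where no $f_x$ vanishes, consider

$$\Phi(w)=G(w)-\sum_{x\in X}\ln|f_x(w)|-\langle a,w\rangle,\qquad G(w)=\sum_{i=1}^p\sum_{x\in X^+}\cosh\langle w_i,\hat x\rangle.$$

The function $G$ grows exponentially in $\|w\|$. Hence $\Phi\to\infty$ when $\|w\|\to\infty$ or some $f_x\to0$, and the region of each sign pattern contains a critical point. By Sard's theorem we can choose $a$ so that all critical points are nondegenerate.

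Putting $\mu_x=1/f_x$, each critical point solves

$$\mu_xf_x=1\quad(x\in X),\qquad \nabla G-\sum_x\mu_x\nabla f_x=a.$$

The solution is nondegenerate, since eliminating the $\mu_x$ from the Jacobian leaves the Hessian of $\Phi$.

These are Laurent polynomial equations in the $\exp w_{ij}$ and the $\mu_x$. Their exponents lie in the product of the standard $N$-simplex and a polytope $\Pi$. Here $\Pi$ is the convex hull of $p$ copies of $B=\operatorname{conv}\{\pm\hat x:x\in X^+\}$ placed in complementary coordinate subspaces. By the volume formula for such a hull, and Theorem 7,

$$W!\operatorname{vol}\Pi=\bigl((n+1)!\operatorname{vol}B\bigr)^p\le\bigl(Cn\log(N+n)\bigr)^{W/2}.$$

Theorem 6 bounds the number of solutions by $(W+N)!\operatorname{vol}\Pi/N!$, which gives (4). ∎

Slightly increasing the weights in (1) removes zero weights and zero sums without changing $f$. Thus (4) bounds the number of dichotomies of $X$.

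**Corollary 9.** *For all $p$,*

$$\mathcal V(n,p)\le\tfrac12W\bigl(\log(n\log(np))+O(\log\log n)\bigr)\quad\text{and}\quad\mathcal V(n,p)=O(W\log n).$$

*Moreover, for a suitable constant $C$, almost every Boolean function needs more than $(1-C\log\log n/\log n)2^n/(n\log n)$ centers.*

**Proof.** If $N$ points are shattered, then (4) gives

$$N/W\le\log(1+N/W)+\tfrac12\log(n\log(N+n))+O(1).$$

Since $N\le2^n$, we get $N/W=O(\log n)$. Substituting this on the right gives the first bound.

For the last assertion take $N=2^n$. With the stated number of centers, the logarithm of (4) is at most $W(\log n+O(\log\log n))\le(1-1/\log n)2^n$. ∎

## 4. Computing every Boolean function

Lupanov's method for rectifier circuits [16] cuts a Boolean matrix into strips of logarithmic width and groups equal rows within each strip. We apply it to many small matrices inside the cube. Each group of rows then takes very few of the $n$ parameters of an affine function.

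The difficulty is to make one affine function serve many groups. We shall see that serving one group constrains the location of the next in a way that depends on the data. We randomize the construction so that the groups can nevertheless be linked into long sequences.

### 4.1 Faces

**Definition 10.** *Let $H$ be a real function on a finite set $X\subseteq\mathbf R^m$. A* face *of $H$ is the zero set of a function $H-\ell$ that is non-negative on $X$, where $\ell$ is affine.*

These are the cells of a regular subdivision, and the following refinement property is standard [7].

**Lemma 11.** *Given functions $H_0,\ldots,H_4$ on $X$, there is a function $H$ with the following property. If $X=F_{-1}\supseteq F_0\supseteq\cdots\supseteq F_4$, and each $F_a$ is a face of the restriction of $H_a$ to $F_{a-1}$, then $F_4$ is a face of $H$.*

**Proof.** Take $H=\sum_a\varepsilon^aH_a$. For small $\varepsilon$, the function $\sum_a\varepsilon^a(H_a-\ell_a)$ is non-negative with zero set $F_4$. There are finitely many chains, so one $\varepsilon$ suffices. ∎

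Most of this section proves the next proposition. In it, a face means a set $F\times\{y\}$ with $F$ a face of $H$. The function $H$ on $\{0,1\}^m$ must be the same for all $y$.

**Proposition 12.** *Let $m$ be large and $\Lambda=\lceil\log m\rceil$. Let $Y$ be a finite set, put $N=2^m|Y|$, and let $A\subseteq\{0,1\}^m\times Y$ have $\eta N$ points.*

*(i) For some $H$, at most $(1+O(\log\Lambda/\Lambda))N/(m\Lambda)$ faces contained in $A$ cover all but $O(\Lambda^{-14}N)$ points of $A$.*

*(ii) If $m^{-3}\le\eta=O(\Lambda^{-14})$, then for some $H$, at most $O(\Lambda^{-5}N/m)$ faces contained in $A$ cover at least half of $A$.*

### 4.2 Boxes and colors

The two cases use the following parameters.

| Case | $K$ | $R$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| (i) | $\lfloor\Lambda-60\log\Lambda\rfloor$ | $\Lambda^{14}$ | $1$ | $1$ |
| (ii) | $1$ | $8$ | $\eta$ | $\Lambda^{-5}$ |

Let $q$ and $q'$ be the powers of two with $\Lambda^4\le q<2\Lambda^4$ and $m/(2\Lambda^{32})<q'\le m/\Lambda^{32}$. Put

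$$Q=2^{3\Lambda}q,\qquad S=\left\lfloor\frac{m-q'}{q+3\Lambda}\right\rfloor,\qquad s=S-2\Lambda^{31},\qquad J=\lceil q'/K\rceil.$$

An integer $k$ with $\Lambda^{31}\le k<2\Lambda^{31}$ is chosen in Lemma 13. Put $b=\lfloor(1-1/\Lambda)qS/J\rfloor-4k$. Then $b=O(\Lambda^{33})$, and

$$bq'=(1-O(1/\Lambda))Km,\qquad \frac{R2^K}{s}=O\left(\frac{\beta}{\Lambda b}\right),\qquad \frac{J(b+4k)}S\le\left(1-\frac1\Lambda\right)q.\tag{5}$$

The Hamming code partitions $\{0,1\}^{q-1}$ into balls of radius one. Each ball has $q$ affinely independent points, which we number $0,\ldots,q-1$.

Form $S$ blocks of coordinates, each consisting of $q-1$ such coordinates and a binary counter of $3\Lambda$ bits. In block $j$, let $t_j$ be $q$ times the counter value plus the number of the point in its ball. A further block of $q'-1$ coordinates is partitioned in the same way, with the points of each ball numbered by $u\in[q']$.

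Fixing a ball in every block, and the values of any remaining coordinates, gives a *box*. We identify each box with $\{0,\ldots,Q-1\}^S\times[q']$. Call a function *admissible* if it is a linear combination of the $t_j$, functions of the individual residues $t_j\bmod q$, and functions of $u$. On a box, admissible functions are restrictions of affine functions.

Let $H_0$ be minus the sum, over the blocks, of the distances to the Hamming codes. Distance to a fixed word is affine, so every box is a face of $H_0$. The functions $H_1,\ldots,H_4$ will be the same on all boxes. We therefore absorb the choice of box into $Y$, so that now $N=Q^Sq'|Y|$.

Choose a multiple $Q'$ of $2s$ with $Q+q\le Q'<Q+q+2s$, and put $\mathbf T=(\mathbf Z/Q'\mathbf Z)^S$. Then $|\mathbf T|=(1+O(1/m))Q^S$.

Call $\theta(u)=\lceil u/K\rceil\in[J]$ the *time* of $u$. For a given time $\theta$ and a given $y$, we call the elements $t\in\mathbf T$ *cells*. The *color* of a cell is

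$$\chi(t)=\{u:\theta(u)=\theta,\ (t,u,y)\in A\}.$$

Cells outside the box have color $\emptyset$. At each time there are at most $2^K$ colors. Over all $\theta$ and $y$, at most a fraction $\alpha$ of the cells have nonempty color.

For $Z\subseteq[S]$, let $\mu_t$ be the distribution of colors on the subcube $t+\{0,1\}^Z$.

**Lemma 13.** *There is an integer $k$ with $\Lambda^{31}\le k<2\Lambda^{31}$ such that*

$$\mathbf E\sum_{\sigma\ne\emptyset}|\mu_t(\sigma)-\mu_{t+e_i}(\sigma)|=O(\alpha\Lambda^{-15}),$$

*where $\theta$, $y$, $t$, the $k$-set $Z$, and $i\notin Z$ are uniformly random.*

**Proof.** Let $E_k$ be the expected entropy of $\mu_t$ when $|Z|=k$. Identify the colors at each time with subsets of $[K]$. By concavity, $E_k$ is at most the entropy of the overall color distribution, which is $O(\alpha\Lambda)$. Hence $E_{k+1}-E_k=O(\alpha\Lambda^{-30})$ for some $k$ in the range.

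Adding $i$ to $Z$ replaces $\mu=\mu_t$ by its average with $\mu'=\mu_{t+e_i}$. By translation invariance, $E_{k+1}-E_k$ is the expected Jensen-Shannon divergence of $\mu$ and $\mu'$. Pinsker's inequality gives

$$E_{k+1}-E_k\ge\frac14\,\mathbf E\sum_\sigma\frac{(\mu(\sigma)-\mu'(\sigma))^2}{\mu(\sigma)+\mu'(\sigma)}.$$

Now apply the Cauchy-Schwarz inequality, using $\mathbf E\sum_{\sigma\ne\emptyset}(\mu(\sigma)+\mu'(\sigma))\le2\alpha$. ∎

### 4.3 A random height function

Make the following choices independently for each time $\theta$. They are common to all $y$.

First choose uniformly a pair of disjoint ordered sets $Z_\theta,D_\theta\subseteq[S]$, of sizes $k$ and $s$. Put

$$T_\theta=\{e_i+z:i\in D_\theta,\ z\in\{0,1\}^{Z_\theta}\}.$$

Write $D_\theta=(i_1,\ldots,i_s)$. Consider the subgroup of $\mathbf T$ on which $t_j$ is even for all $j\in Z_\theta$ and $\sum_aa\,t_{i_a}\equiv0\pmod s$. Both $T_\theta$ and $-T_\theta$ are complete sets of coset representatives for it.

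Next choose a coset uniformly, and call its elements *hubs*. The *tiles* $t+T_\theta$, for hubs $t$, partition $\mathbf T$. We call these first two choices the *tiling*.

Finally, for each hub $t$ and each $i\in D_\theta$, choose $a_{t,i}$ independently and uniformly from $\{0,\ldots,R2^k-1\}$. Give the cell $t+e_i+z$ the *level*

$$\operatorname{lev}_\theta(t+e_i+z)=a_{t,i}+\operatorname{bin}(z),$$

where $\operatorname{bin}(z)\in\{0,\ldots,2^k-1\}$ has binary digits $z$.

Extend hubs and levels periodically to $\mathbf Z^S$, and define

$$H_1=\sum_jt_j^2,\quad H_2=-\theta(u)\sum_jt_j,\quad H_3=\Bigl(\sum_{i\in D_{\theta(u)}}t_i\Bigr)^2,\quad H_4=\operatorname{lev}_{\theta(u)}(t)^2.$$

Let $H$ be given by Lemma 11. The role of $H_2$ below is modeled on the staircase triangulation of a product of simplices [7].

**Lemma 14.** *For each time $\theta$ in an interval $[\theta_0,\theta_1]$, suppose we are given a hub $t^\theta\in\mathbf Z^S$, a set $\sigma_\theta$ of values $u$ of time $\theta$, and a set $C_\theta$ of cells of one level in the tile of $t^\theta$. Let $I_\theta\subseteq D_\theta$ be the set of directions $i$ of these cells. Suppose also that a vector $t^{\theta_1+1}$ is given, and that coordinatewise*

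$$t^{\theta+1}\ge t^\theta+\mathbf 1_{I_\theta}+\mathbf 1_{Z_\theta},\qquad t^{\theta_1+1}-t^{\theta_0}\le q-1.\tag{6}$$

*If $\bigcup_\theta C_\theta\times\sigma_\theta$ lies in the box, then it is a face of $H$.*

**Proof.** We work on $\mathbf Z^S\times[q']$ with admissible functions. Restricting to the box then gives the chain required by Lemma 11.

*Step 1.* Let $W_j$ consist of the $q$ consecutive integers starting at $t_j^{\theta_0}$, and let $c_j$ be its midpoint. Let $r_j(v)$ be the element of $W_j$ congruent to $v$ modulo $q$. The function

$$\sum_j\bigl((t_j-c_j)^2-(r_j(t_j)-c_j)^2\bigr)$$

differs from $H_1$ by an admissible function. It is non-negative, with zero set $F_1=\prod_jW_j\times[q']$. On $F_1$, every function $\sum_jg_j(t_j)+g(u)$ agrees with an admissible one.

*Step 2.* Choose $g_j$ with $g_j(v+1)-g_j(v)=\theta$ for $t_j^\theta\le v<t_j^{\theta+1}$, and with increment $\theta_1+1$ for larger $v$. For $\theta\in[\theta_0,\theta_1]$, the function $g_j(v)-\theta v$ is least on $W_j$ exactly when $t_j^\theta\le v\le t_j^{\theta+1}$.

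From $H_2+\sum_jg_j(t_j)$ subtract its minimum for each $u$, and add 1 when $u\notin\bigcup\sigma_\theta$. The zero set is

$$F_2=\bigcup_\theta\{t:t^\theta\le t\le t^{\theta+1}\}\times\sigma_\theta.$$

Any function on $F_2$ that is, on each part of this union, a sum of functions of single coordinates $t_j$ agrees with an admissible function. Indeed, extend a function on $[t_j^\theta,t_j^{\theta+1}]$ by its end values. It is then constant on every other part, and these constants can be cancelled by a function of $u$.

*Step 3.* On the part of time $\theta$, use

$$\Bigl(\sum_{i\in D_\theta}(t_i-t_i^\theta)-1\Bigr)^2+\#\bigl\{j:t_j>t_j^\theta+(\mathbf 1_{I_\theta\cup Z_\theta})_j\bigr\}.$$

By Step 2 this differs from $H_3$ on $F_2$ by an admissible function. Its zeros are the points with $t=t^\theta+e_i+z$, where $i\in I_\theta$ and $z\in\{0,1\}^{Z_\theta}$.

*Step 4.* On these points the level is an affine function of $t$, for each $\theta$. If $c$ is the level of $C_\theta$, then $(\operatorname{lev}_\theta-c)^2$ therefore differs from $H_4$ by an admissible function. A tile has at most one cell of a given level and direction, so the zero set is $\bigcup_\theta C_\theta\times\sigma_\theta$. ∎

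### 4.4 Batches

Fix $y$, a time, its tiling, and a hub $t$. Call the hub *heavy* if $1-\mu_t(\emptyset)>\beta$, and *light* otherwise.

Suppose that $t$ is light. For each $i\in D_\theta$, recolor the subcube $t+e_i+\{0,1\}^{Z_\theta}$ so that its distribution becomes exactly $\mu_t$, changing as few cells as possible. Do this without reference to the levels.

Call a level $c$ *interior* if $2^k-1\le c\le R2^k-1$. For each interior $c$ and each $\sigma\ne\emptyset$, take the set of directions whose cell of level $c$ exists and has new color $\sigma$. Split this set uniformly at random into pieces of size $b$ and at most one smaller piece. Each piece is a *batch*. It *covers* $C\times\sigma$, where $C$ consists of those of its cells whose color was not changed. Thus it covers only points of $A$.

The number of batches is at most

$$N_0=\lceil\beta s2^k/b\rceil+R2^{k+K}.$$

Add empty batches until there are exactly $N_0$. A heavy hub receives $N_0$ empty batches. Enlarge the direction set of each batch uniformly at random to a $b$-subset $\hat I$ of $D_\theta$, and number the batches in uniformly random order.

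**Lemma 15.** *Given the tiling, the set $\hat I$ of the batch with any specified hub and number is uniformly distributed over the $b$-subsets of $D_\theta$.*

**Proof.** Fix an interior level $c$. Each cell of direction $i$ has level $c$ with probability $1/(R2^k)$, and these events are disjoint. At a light hub, direction $i$ therefore supplies a cell of level $c$ and new color $\sigma$ with probability $\mu_t(\sigma)/R$, independently for different $i$.

It follows that the batches of level $c$ have a distribution invariant under permutations of $D_\theta$. Empty batches also have uniform $\hat I$. Hence the expected number of batches with $\hat I=I$ is the same for all $I$. The total is always $N_0$ and the numbering is random, so the claim follows. ∎

### 4.5 Linking the batches

Give each batch, at hub $t$ and time $\theta$, the *exit*

$$w=t+\mathbf 1_{\hat I}+\mathbf 1_{Z_\theta}+\tau+\mathbf 1_U.$$

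Here $\tau\in T_\theta$ and the $k$-subset $U\subseteq[S]$ are uniform, and are chosen independently of everything else. If $\theta<J$, the batch *arrives* at the unique hub $t'$ of time $\theta+1$ with $t'-w\in T_{\theta+1}$.

**Lemma 16.** *Given all the tilings, the number $X$ of arrivals at a hub of time $\theta+1$ satisfies $\mathbf E|X-N_0|\le2m^{-3}N_0$.*

**Proof.** By Lemma 15, the distribution of $w-t$ does not depend on $t$. Because of the summand $\tau$, the expected number of exits at each point of $\mathbf T$ is $N_0/(s2^k)$. Hence $\mathbf EX=N_0$.

Write $X=\sum_tX_t$ according to the hub of departure. The $X_t$ are independent. Given everything except its own set $U$, a batch arrives at the specified hub with probability at most $s2^k/\binom Sk\le m^{-6}$. Therefore $\mathbf EX_t^2\le(1+m^{-6}N_0)\mathbf EX_t$.

Since $N_0\ge2^k\ge m^6$, we obtain $\operatorname{Var}X\le2m^{-6}N_0^2$. ∎

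At each hub, link the arrivals, in a fixed order, to the batches numbered $1,2,\ldots$, as far as possible. This divides the batches into sequences with consecutive times, which we call *trains*. Each train lifts to a coordinatewise increasing sequence in $\mathbf Z^S$. Call it *overlong* if some coordinate increases by more than $q-1$ between its first hub and its last exit.

**Lemma 17.** *Given all choices up to and including its starting time, a train is overlong with probability at most $m^{-5}$. The points covered by a train that is not overlong form a face of $H$.*

**Proof.** From one exit to the next, the train moves by

$$\tau'+\mathbf 1_{\hat I}+\mathbf 1_{Z_\theta}+\tau+\mathbf 1_U,$$

where $\tau'\in T_\theta$ is the step to the hub. Condition on all choices at earlier times. The random coset makes $\tau'$ uniform in $T_\theta$. The number of the assigned batch is determined by the earlier choices and the tiling, so Lemma 15 applies to it.

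Thus each coordinate increases by at most 5, with conditional expectation at most $(b+3k+2)/S$. We count the increase as zero if the train ends. By (5), these expectations sum to at most $(1-1/\Lambda)q$. The Chernoff bound for such adapted sums, and a union bound over coordinates, give probability at most $S\exp(-\Omega(q/\Lambda^2))\le m^{-5}$.

A train that is not overlong satisfies (6), with its last exit as $t^{\theta_1+1}$. Since $Q'-Q\ge q$, its lift can be chosen so that all covered points lie in the box. Lemma 14 applies. ∎

**Proof of Proposition 12.** Over all $y$, the number of batches at each time is

$$B=\frac{N_0|\mathbf T||Y|}{s2^k}=(1+O(1/\Lambda))\frac{\beta N}{Km},$$

by (5). This number is not random.

Exactly $B$ trains start at time 1. By Lemma 16, the expected number starting later is at most $2Jm^{-3}B$. Cut each overlong train into single batches, each of which covers a face. By Lemma 17 this adds at most $J^2m^{-5}B$ faces in expectation. Since $J\le m$, the expected number of faces beyond $B$ is $O(m^{-2}B)$.

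Heavy hubs occur only in case (ii), where $K=1$. Their expected proportion is at most $\eta/\beta$. In the tile of a heavy hub, the cells of nonempty color at any one level give a face, by Lemma 14. Use all these faces, of which there are at most $(R+1)2^k$ per tile. Their expected number is $O(\eta N/(\beta s))=O(\Lambda^{-5}N/m)$.

A cell of nonempty color is now uncovered only if it was recolored or its level is not interior. The latter has probability at most $1/R$. By Lemma 13, the expected number of uncovered points of $A$ is at most

$$(1+o(1))\bigl(1/R+O(\Lambda^{-15})\bigr)\alpha N.$$

By Markov's inequality, there is an outcome in which this number and the number of faces beyond $B$ are both at most three times their expectations. Substituting the parameters proves (i) and (ii). ∎

### 4.6 The size of a universal network

**Theorem 18.** *For large $n$, the cube $\{0,1\}^n$ has type $(P,\lfloor2^n/n^2\rfloor)$, with $P$ given by (3).*

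**Proof.** Choose disjoint sets of coordinates: one of size $n-\lceil n/\log n\rceil$, and $\lceil2\log n\rceil$ further sets of size $\lfloor n/(3\log^2n)\rfloor$. At least $2\log n$ coordinates remain unused.

Given $A$, apply Proposition 12(i) to the first set, with $Y$ formed by all other coordinates. Then apply part (ii) to the uncovered points, using each further set in turn, until at most $2^n/n^2$ points remain. These later applications use $O(2^n/(n\log^2n))$ faces in all.

Let $H$ be the sum of the functions obtained. Every face $F\times\{y\}$ that we used is a face of $H$: add a large multiple of the Hamming distance to $y$, and adjust the constant. Single points are faces for the same reason. Hence $A$ is a union of $P$ faces. Let $\ell_i\le H$ be their affine functions.

The function $H$ is the maximum of the affine functions $H(v)-C\operatorname{dist}(x,v)$, for large $C$. Here $v$ ranges over the values of the used coordinates, and distance is measured on those coordinates. Take these as the negative functions, of which there are at most $2^n/n^2$. Take the $\ell_i+\varepsilon$, for small $\varepsilon>0$, as the positive functions. ∎

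Theorem 3 follows from Theorem 18, Lemma 5 and Corollary 9.

A *nearest neighbor representation* of $f$ is a set of labeled prototypes in $\mathbf R^n$ such that every prototype nearest to an input $x$ has label $f(x)$. The *sign rank* of an array of signs is the least rank of a real tensor having those signs.

**Corollary 19.** *Formula (3) gives the number of prototypes needed, in the worst case, for a Boolean function of $n$ variables. It also gives the largest sign rank of a $2\times\cdots\times2$ array of order $n$.*

**Proof.** Narrow Gaussians at the prototypes simulate a nearest neighbor representation. A sum of $p$ tensors of rank one has, after a small perturbation, the form in Proposition 8. So both lower bounds follow as in Corollary 9. Each $\exp\ell$ has rank one, which gives the upper bound for sign rank.

For prototypes, use inputs in $\{-1,1\}^n$ and apply Theorem 18 to each half $x_n=e$. Replace an affine function $a+\langle w,x'\rangle$ for that half by the prototype $y=\varepsilon(w,e(a+C))$. We have $\|x-y\|^2=n-2\langle x,y\rangle+O(\varepsilon^2)$. For large $C$, and then small $\varepsilon$, every nearest prototype belongs to the correct half and has the correct label. ∎

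## 5. Networks with fewer centers

We now prove the lower bounds in Theorem 2. The coordinates are used in groups of about $g$. Theorem 18 stores $\log g$ bits per parameter within each group. The way in which the groups are matched to one another stores a further $\frac12\log(n/g)$ bits. The parameters of section 4 are no longer in use.

### 5.1 Integers from binary inputs

The first lemma is a form of Lindström's coin-weighing construction [15].

**Lemma 20.** *Let $h\to\infty$, $\nu\ge1$ and $4L\le2^{h/2-h^{2/3}}$. There are linear forms $\varphi_1,\ldots,\varphi_r$ on $\mathbf R^{\nu2^h}$, with $r=(1-o(1))\nu2^h$, and binary vectors $x^{a,v}$ of weight at most $2^h$, for $a\in[r]$ and $0\le v<2L$, such that*

$$\varphi_a(x^{a,v})=v,\qquad\varphi_{a'}(x^{a,v})=0\quad(a'>a).$$

**Proof.** It suffices to treat $\nu=1$ and use disjoint copies. Index the coordinates by subsets $V\subseteq[h]$. For each $U$ with $|U|\ge h/2-h^{2/3}$, put $\varphi_U(x)=\sum_{V\subseteq U}(-1)^{|V|}x_V$.

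Let $x^{U,v}_V=1$ exactly when $V\cap U$ is among the first $v$ even subsets of $U$. Then $\varphi_U(x^{U,v})=v$. If $j\in U'\setminus U$, the terms $V$ and $V\triangle\{j\}$ of $\varphi_{U'}(x^{U,v})$ cancel. Order the sets $U$ by size. ∎

### 5.2 Handles

We give each positive function a private point, its *handle*.

**Lemma 21.** *Suppose that $\{0,1\}^g$ has type $(P,P')$ and that $\lfloor\sqrt L\rfloor^{g'}\ge P$. Put $d=g+1+2g'$. Then $\{0,\ldots,2L-1\}^d$ contains a set $X_0$ of $(2L)^g$ points and, disjoint from it, $L^gP$ handles, with the following property. For every $A\subseteq X_0$ there are affine functions $\ell_z$, one for each handle $z$, and a maximum $G$ of $L^gP'$ affine functions, such that*

- *$\max_z\ell_z-G$ is positive on $A$ and negative on $X_0\setminus A$;*
- *$\ell_z-G$ is positive at $z$ and negative at every other handle.*

**Proof.** Choose distinct points $v_1,\ldots,v_P$ of the form $(j_1,j_1^2,\ldots,j_{g'},j_{g'}^2)$, with $0\le j_a<\lfloor\sqrt L\rfloor$. Each is a vertex of their convex hull. Let $X_0$ consist of the points $(\xi,0,0)$, and let the handles be $(2y,1,v_j)$ for $y\in\{0,\ldots,L-1\}^g$.

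For each $y$, take positive and negative functions of $\xi$ that represent $A$ on $2y+\{0,1\}^g$. Add to them linear functions of the last $1+2g'$ coordinates. We can arrange that the negative functions vanish at all handles $(2y,1,v_j)$, while the $j$th positive function is positive at the $j$th of these and negative at the others.

Finally add $C(2\langle c_y,\xi\rangle-\|c_y\|^2)$ to all functions belonging to $y$, where $c_y$ is the center of $2y+\{0,1\}^g$. For large $C$, these functions exceed all others whenever $\xi$ lies in that cube. ∎

### 5.3 Keys

Each handle will be expanded into several input points, called columns. A positive function decides which columns to accept by means of a *key*, which must be the same in all groups. Covering positive examples by sets of logarithmic size also underlies the bound of Eisenstat and Angluin [8] for unions. To obtain the exact constant, we use the tribes of Ben-Or and Linial [4] and the following form of Sauer's lemma.

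**Lemma 22 (Pajor [17]).** *A family $\mathcal B$ of subsets of a finite set shatters at least $|\mathcal B|$ sets.*

The *columns* are the elements of $[m]\times[t]\times[k]$, and a key is a set of columns. For a word $\omega\in[t]^m$, put

$$C_\omega=\{(a,\omega_a,i):a\in[m],\ i\in[k]\}.$$

A *list* contains $M$ *requests* for each word $\omega$, each request specifying a subset of $C_\omega$. A key $\kappa$ *fits* a request if $\kappa\cap C_\omega$ is the specified subset.

**Lemma 23.** *Suppose that $0<\varepsilon\le1/4$ and*

$$m(1-2^{-k})^t\le\varepsilon,\qquad\varepsilon^2M\ge\ln(3rMt^m).\tag{7}$$

*Given $r$ lists, there is a sequence of $\lceil(1+4\varepsilon)Mt^m\rceil$ keys such that the requests of each list can be matched to distinct terms that fit them.*

**Proof.** Consider $j$ requests with distinct words. The family of keys fitting none of them shatters none of the corresponding sets $C_\omega$. By Lemma 22, it is no larger than the family of sets containing none of these $C_\omega$.

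With probability at least $1-\varepsilon$, a uniformly random set contains $C_\omega$ for some word $\omega\in[t]^m$. Given this event, a word chosen uniformly among those that qualify is uniform on $[t]^m$, by symmetry. It follows that a random key fits one of the $j$ requests with probability at least $(1-\varepsilon)j/t^m$.

Choose the keys independently. The number fitting one of the $j$ requests has mean at least $(1+2\varepsilon)Mj$. By the Chernoff bound, it is less than $Mj$ with probability at most $\exp(-\varepsilon^2Mj)$. There are at most $r(Mt^m)^j$ choices of the requests. By (7), with positive probability none of these events occurs.

Any set of requests in a list that involves $j$ words has at most $Mj$ members. Hall's theorem now gives the matchings. ∎

### 5.4 The lower bound

**Proposition 24.** *In the setting of Lemmas 20 and 21, put $M=\lfloor L^gP/t^m\rfloor$. Suppose that (7) holds and $(d+1)\nu2^h+mtk\le n$. Then $\{0,1\}^n$ contains a set $X$ with*

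$$|X|=r\bigl((2L)^g+Mt^m\,mk\bigr),\qquad\text{of type }\bigl(\lceil(1+4\varepsilon)Mt^m\rceil,\ L^gP'\bigr),$$

*whose points have weight at most $d2^h+2$.*

**Proof.** Assign words to $Mt^m$ of the handles, with $M$ handles for each word. For $a\in[r]$, group $a$ consists of the points

$$(e_a,\ x^{a,v_1},\ldots,x^{a,v_d},\ \gamma),$$

padded with zeros. Here either $v\in X_0$ and $\gamma=0$, or $v$ is a handle with word $\omega$ and $\gamma$ is the indicator of one column in $C_\omega$.

An affine function $c_0+\sum_ic_iv_i$ has a *lift* to group $a$. This is $c_0$ times the $a$th coordinate of the first block, plus $\sum_ic_i\varphi_a$, with the $i$th term applied to the $i$th of the next $d$ blocks. The lift agrees with the given function on group $a$ and vanishes on earlier groups.

Given a subset of $X$, apply Lemma 21 in each group to its points with $v\in X_0$. Its remaining points define a list of requests for each group. Choose keys and matchings by Lemma 23. There are at least $L^gP$ keys, so each matching extends to the handles without words.

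For a key $\kappa$, let $\ell^{(a)}$ be the lift of $\ell_z$, where $z$ is the handle matched to $\kappa$ in group $a$. If there is no such handle, lift a constant below the minimum of that group's function $G$. The positive function for $\kappa$ is

$$\sum_{a=1}^rC^a\ell^{(a)}-C^{r+1}\sum_{c\notin\kappa}\gamma_c.$$

Form the negative functions in the same way from the pieces of the functions $G$, omitting the last term.

For large $C$, the last term excludes a positive function at every column outside its key. Apart from this, the comparison on group $a$ is decided by the terms in $C^a$. So the points with $v\in X_0$ are classified correctly. At a handle, only the matched function can exceed all the negative ones, and it does so exactly at the requested columns. ∎

**Proof of Theorem 2.** The upper bounds are in Corollary 9.

For the lower bounds we shall replicate a set $X$ whose points have weight at most $w=o(n)$. A greedy choice gives a binary code with $2^{(1-o(1))n}$ words and minimum distance greater than $2w$. Each translate $X\oplus c$ is an affine image of $X$. Add $-C\operatorname{dist}(x,c)$, with $C$ large, to the functions used on it. If $X$ has type $(P_1,P_2)$, a union of $j$ such translates then has type $(jP_1,jP_2)$.

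*(a)* Fix a small $\varepsilon>0$, and suppose first that $p\le2^{(1-\varepsilon)n}$. Put

$$g=\min\left\{\left\lfloor\frac{\log p}{2\log n}\right\rfloor,\ \lfloor n^{1-\varepsilon}\rfloor\right\},\qquad h=\left\lfloor\log\frac n{g\log n}\right\rfloor,\qquad L=\left\lfloor2^{h/2-h^{2/3}-2}\right\rfloor.$$

Then $g\to\infty$ and $\log L=(\frac12-o(1))\log(n/g)$. Theorem 18 gives $P=(1+o(1))2^g/(g\log g)$ and $P'=o(P)$. We may take $g'=o(g)$, so that $d=(1+o(1))g$.

Put $k=\lfloor(\varepsilon/3)\log n\rfloor$ and $t=2^k\lceil\log^2n\rceil$. Let $m$ be the largest integer with $t^m\le L^g/n^2$. Then

$$mk=(1-o(1))g\log L,\qquad mtk=o(n),\qquad M\ge n^2,$$

and (7) holds. Take $\nu=\lfloor(n-mtk)/((d+1)2^h)\rfloor$. This tends to infinity, so $r=(1-o(1))n/g$.

Proposition 24 gives a set $X$, with points of weight $O(n/\log n)$, that uses $p_0=(1+4\varepsilon+o(1))L^gP$ functions. Thus

$$\frac{|X|}{p_0}=\frac{(1-o(1))\,r\,(g\log g+g\log L)}{1+4\varepsilon}=\frac{1-o(1)}{1+4\varepsilon}\cdot\frac n2\log(ng).$$

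We have $p_0=O(n^g)=O(\sqrt p)$, and $\log(ng)\ge(1-\varepsilon)\log(n\log p)$ for large $n$. Taking $\lfloor p/p_0\rfloor$ translates gives the required bound within a factor $1-O(\varepsilon)$.

Now suppose that $p>2^{(1-\varepsilon)n}$. Divide the cube into subcubes of dimension $n'=\lfloor(1-2\varepsilon)n\rfloor$. By Theorem 18 each uses $p_0=(1+o(1))2^{n'}/(n'\log n')=o(p)$ functions. Subtracting a large multiple of the distance to a subcube confines its functions to that subcube. Taking as many subcubes as possible gives

$$\mathcal V(n,p)\ge\min\{2^n,\ (1-2\varepsilon-o(1))np\log n\}.$$

Since $\varepsilon$ is arbitrary, (a) follows.

*(b)* We may assume that $\delta\le1/2$ and, by (a), that $p\le2^{n/2}$. Take

$$g=P=P'=m=1,\quad g'=0,\quad\varepsilon=\tfrac14,\quad L=\lfloor n^{\delta/2}\rfloor,\quad k=\lfloor\tfrac12\log L\rfloor,$$

with $h$, $t$ and $\nu$ defined as in (a). The hypotheses of Proposition 24 hold, with $r=\Omega(n)$. It gives $\Omega(nL\log n)$ points using $p_0\le3L+1\le p$ functions. Take $\lfloor p/p_0\rfloor$ translates. ∎

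## 6. Conclusion

With fixed centers, the VC dimension of a Gaussian network equals its number of parameters. With variable centers and binary inputs, a network of superpolynomial size stores asymptotically $\frac12\log(n\log p)$ bits per parameter, until it shatters the whole cube. This quantity rises from $\frac12\log n$ to $\log n$ as the network grows. The lower bound of order $W\log W$ asked for in [1] therefore holds on binary inputs when $p$ lies between two positive powers of $n$, and fails when $p$ is superpolynomial.

We have not determined the leading constant for polynomial $p$, or the order of $\mathcal V(n,p)$ when $p=n^{o(1)}$. Our upper bound uses the integrality of the inputs, and it does not narrow the gap between $W\log p$ and $W^2p^2$ on real inputs.
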